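\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\def\cA{\mathcal{A}}\def\cO{\mathcal{O}}\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}\def\cT{\mathcal{T}}\def\cX{\mathcal{X}}\def\cY{\mathcal{Y}}
\def\sE{\mathbb{E}}\def\sP{\mathbb{P}}\def\sR{\mathbb{R}}
\def\d{\mathrm{d}}\def\eps{\epsilon}\def\one{\mathbf{1}}
\def\Exp{\pi_{\textsf{Exp}}}
\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

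\title[Audited policy gradient for online pricing]{Audited Policy Gradient for Online Pricing:\\ Optimal Regret Whether or Not the Model Is Correct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Szpruch, Treetanthiploet and Zhang proved that an $\eps$-policy gradient algorithm for online pricing has regret $\cO(d\sqrt T\ln(dT))$, provided that a response model with $d$ parameters is correct. We lower this bound to $\cO(\sqrt{dT})$ under weaker hypotheses, and then dispense with the correctness of the model. One algorithm has regret $\cO(\sqrt{dT})$ if the model is correct, and regret $\cO(T^{(2\beta+m)/(4\beta+m)})$, however wrong the model is, if the optimal price is a $\beta$-H\"older function of $m$ features. It knows neither the horizon, nor $\beta$, nor the feature distribution, which is arbitrary. Both rates are minimax optimal, with no logarithmic loss. The reward must satisfy a secant condition, which for a single price with a unique optimum follows from the Polyak--\L ojasiewicz condition.
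\end{abstract}

\maketitle

\section{Problem formulation}

A seller who trusts a parametric model of demand can learn good prices quickly, since each response carries information about all customers. Szpruch, Treetanthiploet and Zhang \cite{STZ} made this precise for a policy gradient method. Their $\eps$-policy gradient ($\eps$-PG) algorithm fits a response model, differentiates the fitted reward and takes a gradient step on the pricing policy. When the model has $d$ parameters and is correct, the regret after $T$ trials is $\cO(d\sqrt T\ln(dT))$ \cite[Theorem 2.4]{STZ}. When it is wrong, the fitted gradient need not point towards better prices, and the regret can be linear. Model-free methods avoid this risk but learn more slowly. This leads to the following question.

\medskip
\emph{How much regret must be accepted under a correct model in order to be protected against a wrong one?}
\medskip

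We show that a constant factor is enough, and that the protection can be as good as that of an optimally tuned model-free method.

\subsection*{Motivating example}
An insurer quotes premiums using a logit model of acceptance, with the age and income of the applicant as features. Suppose that young applicants with high incomes are more sensitive to price than this model can express. The fitted parameters may well converge, but these applicants will be mispriced forever. The insurer can look for such errors by perturbing the quotes and watching the revenue. Perturbations cost money, however, and they are wasted if the model is right. Their appropriate size also depends on the complexity of the error, which is unknown.

\subsection*{Problem formulation}
We work in the setting of \cite{STZ}. Features and responses lie in measurable spaces $\cX$ and $\cY$. Actions lie in a closed convex subset $\cA$ of a Hilbert space. At trial $t$ the agent sees a feature $x_t$, drawn independently of the past from an unknown law $\mu$. The agent chooses $a_t\in\cA$, observes $y_t\sim\nu(\cdot|x_t,a_t)$ and earns $r(x_t,a_t,y_t)$. The function $r$ is known and the kernel $\nu$ is not. Put
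\[
\bar r(x,a)=\int_\cY r(x,a,y)\,\nu(\d y|x,a),\qquad
\Delta(x,a)=\sup_{a'\in\cA}\bar r(x,a')-\bar r(x,a).
\]
The expected regret is $R_T=\sum_{t=1}^T\sE[\Delta(x_t,a_t)]$. The benchmark is always the true optimal policy, even when the agent's model cannot represent it.

\subsection*{Our work}
Theorem \ref{thm:model} shows that $\eps$-PG, with a different exploration schedule and estimator, has regret $\cO(\sqrt{dT})$ under hypotheses implied by those of \cite{STZ}. This gains a factor $\sqrt d\ln(dT)$, and its proof uses standard tools.

The main contribution is the \emph{audited} policy gradient algorithm. It treats the model-based policy as advice, and tests from realized rewards whether the true policy gradient vanishes. Theorem \ref{thm:oracle} is an oracle inequality for this algorithm, with no assumption on the model or on $\mu$. Theorem \ref{thm:rates} deduces the simultaneous bounds
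\[
R_T=\begin{cases}
\cO(\sqrt{dT})&\text{if the model is correct},\\
\cO\big(T^{\frac{2\beta+m}{4\beta+m}}\big)&\text{if the optimal policy is $\beta$-H\"older on $[0,1]^m$, for any $\beta>0$},\\
o(T)&\text{if the optimal policy is only measurable on $[0,1]^m$}.
\end{cases}
\]
The reward itself need not be continuous in the feature. By Theorem \ref{thm:lower}, the first two rates cannot be improved even by an agent who is told which case holds.

\subsection*{Our approaches and most related works}
Here is the heuristic behind the algorithm. Price perturbations of total cost $b$ allow one to \emph{estimate} $D$ coefficients of the policy gradient with squared error $D/b$. Balancing $b$ against $TD/b$ gives regret $\sqrt{DT}$, but requires knowing $D$. The same perturbations \emph{detect} a gradient of squared norm $\sqrt D/b$. With $b=\sqrt T$, an undetected error therefore costs $\sqrt{DT}$, for every $D$. So the agent spends $\sqrt T$ on detection, and explores further only when an error has been found.

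\subsubsection*{Parametric pricing}
The rate $\sqrt T$, and estimation from exploration trials alone, appear in \cite{BR}. For generalized linear demand with features, \cite{XW,ZJY} prove upper bounds of order $\sqrt{dT\ln T}$ and lower bounds of order $\sqrt{dT}$. For linear demand and long horizons, further conditions on the features remove the dependence on $d$ \cite{CDFW}. All these results need a correct model. Misspecified linear demand is studied without features in \cite{BZ}, and with the best linear model as the benchmark in \cite{NSW}.

\subsubsection*{Nonparametric pricing}
Chen and Gallego \cite{CG} obtain regret $\cO(T^{(2+m)/(4+m)}\ln^2T)$, and a lower bound without the logarithm, in a setting corresponding to $\beta=1$. They assume quadratic growth where we assume a secant condition. Contextual bandits with concave rewards of known smoothness in the feature are treated in \cite{ALPT}, where features may be adversarial. In \cite{FHLXZ} the optimal price is learned directly as a function of a scalar index. We know of no earlier pricing algorithm that attains the optimal parametric and nonparametric rates together.

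\subsubsection*{Adaptation and testing}
In other bandit problems, adaptation to unknown smoothness is impossible without further assumptions \cite{LC,GMW}. That detection is cheaper than estimation is classical \cite{IS}. Foster, Krishnamurthy and Luo \cite{FKL} used this for model selection in linear contextual bandits with finitely many actions, obtaining regret $\tilde\cO(T^{2/3}D^{1/3})$. Their work is the closest precedent for our audit. With a fixed design, testing at many scales costs an iterated logarithm \cite{Sp}. We avoid it by perturbing prices more strongly on small random sets of features.

We also use the one-point gradient estimate of \cite{FKM} and the least-squares predictor of \cite{Vo,AW}, which we analyze by leaving one observation out, as in \cite{FW}.

\subsection*{Notation}
All functions are assumed measurable. We write $|\cdot|$ for Euclidean and Hilbert norms, $|v|_M^2=v^\top Mv$, and $\Pi_S$ for the projection onto a closed convex set $S$. The norm of $L^2(\mu;\sR^p)$ is $\|\cdot\|$. For a space $U$ of real functions, $U^p$ consists of the $\sR^p$-valued functions with coordinates in $U$. With $k=\lceil\beta\rceil-1$, the norm $\|f\|_{C^\beta}$ is the maximum of the uniform norms of the derivatives of $f$ of order at most $k$ and the $(\beta-k)$-H\"older constants of those of order $k$.

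\section{Main results}

\subsection{$\eps$-policy gradient under a correct model}
The agent's model consists of kernels $(\pi_\theta)_{\theta\in\sR^d}$ whose expected rewards $\bar r_\theta$ are differentiable in $a$, a loss $\ell(\theta,x,a,y)$ that is convex and twice differentiable in $\theta$, an exploration kernel $\Exp(\d a|x)$, and constants $C_H\ge\rho_H>0$. Our algorithms are well defined for any such model. We call it \emph{correct} if the next two assumptions hold.

\begin{Assumption}\label{H:model}
There are $\theta^\star\in\sR^d$ and positive semidefinite matrices $H(x,a)$ such that $\nu=\pi_{\theta^\star}$ and $\nabla_\theta^2\ell(\theta,x,a,y)\succeq H(x,a)$ everywhere. Under $\nu(\cdot|x,a)$, the vector $\nabla_\theta\ell(\theta^\star,x,a,\cdot)$ has mean zero and covariance at most $2H(x,a)$.
\end{Assumption}

\begin{Assumption}\label{H:explore}
We have $H(x,a)\preceq C_HI_d$ everywhere and $\bar H\coloneqq\int H(x,a)\,\Exp(\d a|x)\mu(\d x)\succeq\rho_HI_d$. For some $\Lambda$ and all $\theta\in\sR^d$,
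\begin{equation}\label{eq:stable}
\int_\cX\sup_{a\in\cA}|\nabla_a\bar r_\theta(x,a)-\nabla_a\bar r(x,a)|^2\,\mu(\d x)\le\Lambda^2|\theta-\theta^\star|_{\bar H}^2 .
\end{equation}
\end{Assumption}

For the reward we use the constrained form of the Polyak--\L ojasiewicz condition \cite{KNS}. Let $\psi_0:\cX\to\cA$ be the initial policy.

\begin{Assumption}\label{H:PL}
There are $L\ge\gamma_a>0$ such that, for all $x$, the map $\nabla_a\bar r(x,\cdot)$ is $L$-Lipschitz on $\cA$ and
\begin{equation}\label{eq:PL}
\gamma_a\Delta(x,a)\le L\sup_{a'\in\cA}\Big(\langle\nabla_a\bar r(x,a),a'-a\rangle-\frac L2|a'-a|^2\Big),\qquad a\in\cA .
\end{equation}
The means of $\Delta(x,\psi_0(x))$ under $\mu$ and of $\Delta(x,a)$ under $\Exp(\d a|x)\mu(\d x)$ are at most $\Delta_0<\infty$.
\end{Assumption}

The right side of \eqref{eq:PL} is at most $\frac12|\nabla_a\bar r|^2$, with equality when $\cA$ is the whole space. The moment conditions in (H.\ref{H:model}) follow by expanding the exponential moment bound of \cite{STZ} at zero. Hence the hypotheses of \cite[Theorem 2.4]{STZ} imply (H.\ref{H:model})--(H.\ref{H:PL}), with $\Delta_0=2\sup|\bar r|$ and $\Lambda^2=L_\theta^2/\rho_H$, where $L_\theta$ is the stability constant of that paper.

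\begin{Remark}
It matters that we allow constraints and unbounded rewards. If $\cA=\sR^p$ and $\bar r$ is bounded, as in \cite{STZ}, then (H.\ref{H:PL}) forces $\bar r(x,\cdot)$ to be constant. Indeed, $|\nabla_a\bar r|^2\le2L\Delta$, and the map $a\mapsto a+\nabla_a\bar r(x,a)/L$ multiplies $\Delta$ by at most $1-\gamma_a/L$. Its iterates thus converge uniformly to a continuous map $F$ with $\Delta(x,F(a))=0$ and $\sup_a|F(a)-a|<\infty$. Brouwer's theorem, applied to $a\mapsto a'+a-F(a)$, shows that every $a'$ is a value of $F$. See \cite{BCR} for related structural results.
\end{Remark}

\begin{Example}
Let $r=ay$, let $\cA$ be a compact interval, and let the mean demand be $F(x^\top\theta_1-a\,x^\top\theta_2)$, with $F'$, $F''$ and $x^\top\theta_2^\star$ bounded. As in \cite[Example 2.1]{STZ}, let $H$ be a fixed multiple of $(x,-ax)(x,-ax)^\top$. Take $\Exp$ uniform on $\cA$. The quantity $\sum_{i=1}^2\int(x^\top(\theta_i-\theta_i^\star))^2\mu(\d x)$ bounds the left side of \eqref{eq:stable} and is bounded by $|\theta-\theta^\star|^2_{\bar H}$, both up to constants. So $\Lambda$ depends on neither $d$ nor $\rho_H$.
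\end{Example}

Set $\varkappa=C_H/\rho_H$ and $n_0=\lceil16\varkappa\ln(e+6\varkappa C_Hd)\rceil$. Given the first $n$ exploration observations $(x^i,a^i,y^i)$, let
\[
\hat\theta_n=\argmin_{\theta\in\sR^d}\Big(\sum_{i=1}^n\ell(\theta,x^i,a^i,y^i)+\frac12|\theta|^2\Big).
\]

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\eps$-PG with scheduled exploration}\label{alg:model}
\KwIn{the model, the policy $\psi_0$ and a learning rate $\eta$.}
Set $n=0$.\;
\For{$t=1,2,\dots$}{
\eIf{$n<n_0+\sqrt{dt}$}{
Explore: play $a_t\sim\Exp(\cdot|x_t)$, record $(x_t,a_t,y_t)$ and increase $n$ by one. Set $\psi_t=\psi_{t-1}$.\;}{
Set $\psi_t=\Pi_\cA\big(\psi_{t-1}+\eta\nabla_a\bar r_{\hat\theta_n}(\cdot,\psi_{t-1}(\cdot))\big)$ and play $a_t=\psi_t(x_t)$.\;}}
\end{algorithm}

Let $\cT$ be the set of trials in which Algorithm \ref{alg:model} does not explore. This set is deterministic, and it misses at most $n_0+1+\sqrt{dT}$ of the first $T$ trials.

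\begin{Theorem}\label{thm:model}
Under (H.\ref{H:model})--(H.\ref{H:PL}), Algorithm \ref{alg:model} with $\eta\in(0,1/L]$ satisfies, for all $T\ge1$,
\[
R_T\le\Big(\Delta_0+\frac{3\Lambda^2}{\gamma_a}\Big(2+\frac{|\theta^\star|^2}{d}\Big)\Big)\sqrt{dT}+\Delta_0\Big(n_0+1+\frac1{\gamma_a\eta}\Big).
\]
\end{Theorem}

With $C_H$ and $\rho_H$ treated as constants, as in \cite{STZ}, we have $n_0=\cO(\ln(2d))$, and the whole bound is $\cO(\sqrt{dT})$. Section \ref{sec:pf_model} contains the proof.

\subsection{The audited policy gradient algorithm and its regret}
We now drop (H.\ref{H:model}) and (H.\ref{H:explore}). The only remaining assumption concerns the true reward.

\begin{Assumption}\label{H:secant}
The set $\cA\subset\sR^p$ is compact and contains the $\delta$-neighbourhood of a closed convex set $\cA_0$. There is $\phi^\star:\cX\to\cA_0$ such that, for all $(x,a)$, the map $\nabla_a\bar r(x,\cdot)$ is $L$-Lipschitz,
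\begin{equation}\label{eq:secant}
\langle\nabla_a\bar r(x,a),\phi^\star(x)-a\rangle\ge\gamma|\phi^\star(x)-a|^2,
\end{equation}
and $\int\exp(r(x,a,y)^2/\sigma^2)\,\nu(\d y|x,a)\le2$. The set $\cA_0$ and the constants $L\ge\gamma>0$ and $\delta,\sigma>0$ are known.
\end{Assumption}

The secant condition \eqref{eq:secant} does not require concavity. For $p\ge2$ it asks for more than \eqref{eq:PL}. For a single price it adds only uniqueness of the optimum, by the next proposition, which is proved in Section \ref{sec:pf_geometry}.

\begin{Proposition}\label{prop:geometry}
\begin{enumerate}[(1)]
\item (H.\ref{H:secant}) implies (H.\ref{H:PL}) with $\gamma_a=\gamma^2/L$ and $\Delta_0=L\diam(\cA)^2/2$. It also implies
\begin{equation}\label{eq:quad}
\frac\gamma2|a-\phi^\star(x)|^2\le\Delta(x,a)\le\frac L2|a-\phi^\star(x)|^2,\qquad|\nabla_a\bar r(x,a)|\le L|a-\phi^\star(x)|.
\end{equation}
\item If $\cA$ is an interval, (H.\ref{H:PL}) holds and $\bar r(x,\cdot)$ has a unique maximizer $\phi^\star(x)$, then \eqref{eq:secant} holds with $\gamma=\gamma_a$.
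\end{enumerate}
\end{Proposition}

The algorithm looks for errors in a \emph{sieve} $\{0\}=V_0\subset V_1\subset\cdots$ of linear spaces of real functions on $\cX$, with $\dim V_j\le4^j$. Each level comes with a partition $\cP_j$ of $\cX$, where $\cP_0=\{\cX\}$. We allow two kinds of sieve.
\begin{itemize}
\item A \emph{global} sieve has no further structure. Put $\cP_j=\{\cX\}$ and $\chi_j=\sqrt{\ln(j+3)}$.
\item In a \emph{local} sieve, $\cP_j$ has $2^j$ cells, some possibly empty. The space $V_j$ is the direct sum, over the cells, of spaces of dimension at most $2^j$ whose elements vanish outside the cell. Put $\chi_j=1$.
\end{itemize}

\begin{Example}\label{ex:poly}
Let $\cX=[0,1]^m$ with its Borel sets, and let $N_j=2^{\lfloor j/m\rfloor}$. For $j\ge1$, split $\cX$ into $N_j^m$ equal cubes. Let $V_j$ consist of the functions that, on each cube, are polynomials of degree less than $N_j$ in each variable. This is a local sieve.
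\end{Example}

Data are collected in batches. Fix a policy $\phi:\cX\to\cA_0$. A \emph{batch of size $n$ and intensity $\eps:\cX\to(0,1]$} consists of $n$ trials, relabelled $1,\dots,n$, with actions and gradient estimates
\[
a_t=\phi(x_t)+\delta\sqrt{\eps(x_t)}\,u_t,\qquad G_t=\frac{p\,r(x_t,a_t,y_t)}{\delta\sqrt{\eps(x_t)}}\,u_t .
\]
Here the $u_t$ are independent and uniform on the unit sphere of $\sR^p$. For a finite-dimensional space $U$ of real functions, let $P$ be the orthogonal projection of $\sR^n$ onto $\{(f(x_t))_{t=1}^n:f\in U\}$. Let $P^x$ be the corresponding projection for the $n+1$ points $x_0=x,x_1,\dots,x_n$. Define
\[
Q(U)=\frac1n\sum_{t\ne t'}P_{tt'}\langle G_t,G_{t'}\rangle,\qquad
\hat g_U(x)=\sum_{t=1}^nP^x_{0t}G_t .
\]
The function $\hat g_U$ estimates the component of the policy gradient in $U^p$, and $Q(U)$ estimates its squared norm.

The policies $\psi_t$ of Algorithm \ref{alg:model} depend only on the exploration trials. We can therefore compute them while using the trials in $\cT$ for another purpose. Put $\alpha=\gamma^2/L^2$ and $n_k=\lceil(1+\alpha/8)^k\rceil$ for $k\ge1$. Divide $\cT$ into consecutive \emph{stages} of lengths $3n_1,3n_2,\dots$.

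\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Audited policy gradient}\label{alg:audit}
\KwIn{the model, a sieve, a threshold $K$, and initial policies $\psi_0$ and $\phi:\cX\to\cA_0$.}
Outside $\cT$, explore as in Algorithm \ref{alg:model}. Compute its policies $\psi_t$, with $\eta=1/L$.\;
\For{stage $k=1,2,\dots$}{
Let $n=n_k$ and $\eps_0=n^{-1/2}$. Call an integer $j\ge1$ a \emph{scale} if $2^j\eps_0\le1$.\;
Let $\psi=\psi_t$ for a uniformly random trial $t$ of stage $k-1$, or $\psi=\psi_0$ if $k=1$.\;
For $j\ge0$, let $U_j$ be spanned by $V_j$ and the coordinates of $\one_E\phi$ and $\one_E\psi$, $E\in\cP_j$.\;
\eIf{the sieve is global}{
Set $\lambda_j=2^j\chi_j$, $\cS_j=\{\cX\}$ and $\eps\equiv\eps_0$.\;}{
For each scale $j$, set $\lambda_j=\lceil2^{2j/3}\rceil$, draw $\lambda_j$ cells of $\cP_j$ uniformly without replacement, and let $S_j$ be their union.\;
Set $\cS_j=\cP_j\cup\{S_j\}$ and $\eps(x)=\eps_0\max(\{1\}\cup\{2^{j/4}:x\in S_j\})$.\;}
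\emph{Screen.} Run a batch of size $n$ and intensity $\eps$. Let $J_1$ be the largest scale $j$ with $Q(\one_SU_j)>K\lambda_j\eps_0$ for some $S\in\cS_j$, or $0$ if there is none.\;
\emph{Confirm.} Run a new batch of size $n$ and intensity $(1+J_1)\eps_0$. Let $J_2$ be the largest scale $j\le J_1$ with $Q(U_j)>K2^j\eps_0$, or $0$ if there is none.\;
\emph{Update.} Run a new batch of size $n$ and intensity $2^{J_2}\eps_0$. Replace $\phi$ by $\Pi_{\cA_0}\big(\phi+\gamma L^{-2}\hat g_{U_{J_2}}\big)$.\;}
\end{algorithm}

All intensities are at most $1$, so all actions lie in $\cA$. Exploring at scale $j$ is $2^j$ times as costly as screening. The confirmation batch prevents a false alarm from triggering this expense.

\begin{Theorem}\label{thm:oracle}
Suppose (H.\ref{H:secant}) holds. There are constants $K$ and $C$, depending only on $p,\gamma,L,\delta,\sigma$ and $\diam(\cA)$, with the following property. For every model, sieve and feature law $\mu$, Algorithm \ref{alg:audit} with threshold $K$ satisfies
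\begin{equation}\label{eq:oracle}
R_T\le C\Big(n_0+\sqrt{dT}+2^j\chi_j\sqrt T+\sum_{t\in\cT,\ t\le T}\sE\|\phi^\star-\kappa\psi_t-v\|^2\Big)
\end{equation}
for all $T\ge1$, $j\ge0$, $v\in V_j^p$ and $\kappa\in\sR$.
\end{Theorem}

Taking $\kappa=1$ and $v=0$ compares the algorithm with the model, and taking $\kappa=0$ compares it with a model-free policy. With $\kappa=1$ and general $v$, it pays only for the complexity of the model's error. The first two choices give the following rates.

\begin{Theorem}\label{thm:rates}
In the setting of Theorem \ref{thm:oracle}, the following hold for all $T\ge1$.
\begin{enumerate}[(1)]
\item If the model is correct, then for any sieve
\[
R_T\le C\Big(n_0+\big(1+\Lambda^2(1+|\theta^\star|^2/d)\big)\sqrt{dT}\Big).
\]
\item Use the sieve of Example \ref{ex:poly}. For any model and any $\beta,B>0$, if $\|\phi^\star\|_{C^\beta}\le B$, then
\[
R_T\le C'\Big(n_0+\sqrt{dT}+B^{\frac{2m}{4\beta+m}}\,T^{\frac{2\beta+m}{4\beta+m}}\Big),
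\]
where $C'$ depends also on $\beta$ and $m$. Without any smoothness, $R_T=o(T)$.
\item Use the global sieve $V_j=\operatorname{span}(f_1,\dots,f_{4^j})$, $j\ge1$, for arbitrary functions $f_i$. For any model, any $D\ge1$ and any $v\in\operatorname{span}(f_1,\dots,f_D)^p$,
\[
R_T\le C\Big(n_0+\sqrt{dT}+\sqrt{DT\ln\ln(D+15)}+T\|\phi^\star-v\|^2\Big).
\]
\end{enumerate}
\end{Theorem}

These theorems are proved in Sections \ref{sec:pf_oracle} and \ref{sec:pf_rates}. We have not tried to optimize the constants.

\subsection{Optimality of the rates}
Let $\mu$ be uniform on $[0,1]^m$, $\cA=[\frac12,\frac32]$, $\cY=\{0,1\}$ and $r=ay$. For $\zeta:\cX\to[0,\frac18]$, let the purchase probability be
\begin{equation}\label{eq:hard}
q_\zeta(x,a)=1-\frac a2+(a-1)\zeta(x)\in\Big[\frac14,\frac34\Big].
\end{equation}
Then $\phi^\star=1+\zeta/(1-2\zeta)$ and $\Delta=(\frac12-\zeta)(a-\phi^\star)^2$. Thus (H.\ref{H:secant}) holds with $\cA_0=[\frac34,\frac54]$, $\delta=\frac14$, $\gamma=\frac34$, $L=1$ and $\sigma=2$. The price $a=1$ reveals nothing about $\zeta$, a device taken from \cite{BR}. The next result is a routine extension of the lower bounds in \cite{BR,CG,ZJY}, and is proved in Section \ref{sec:pf_lower}.

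\begin{Theorem}\label{thm:lower}
\begin{enumerate}[(1)]
\item For each $d$ there is a model with $C_H=\frac14$ and $\rho_H=\frac1{4d}$ with the following property. For every algorithm and $T\ge d$, some instance \eqref{eq:hard} for which the model is correct, with $\Lambda=4$ and $|\theta^\star|^2\le d$, has $R_T\ge2^{-12}\sqrt{dT}$.
\item For each $\beta$ and $m$ there is $c>0$ such that, for every algorithm and $T\ge1$, some instance \eqref{eq:hard} with $\|\phi^\star\|_{C^\beta}\le2$ has $R_T\ge c\,T^{(2\beta+m)/(4\beta+m)}$.
\end{enumerate}
\end{Theorem}

In part (1) we have $n_0=\cO(d\ln(2d))$, so the upper and lower bounds match once $T\ge d\ln^2(2d)$.

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:model}}\label{sec:pf_model}
We need two lemmas, proved in Section \ref{sec:pf_basic}. The second extends the recursion behind \cite[Lemma 3.3]{STZ} to projected steps.

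\begin{Lemma}\label{lem:erm}
Under (H.\ref{H:model}) and (H.\ref{H:explore}), $\sE|\hat\theta_n-\theta^\star|_{\bar H}^2\le3(2d+|\theta^\star|^2)/n$ for all $n\ge n_0$.
\end{Lemma}

\begin{Lemma}\label{lem:step}
Under (H.\ref{H:PL}), for all $(x,a)$, all $\eta\in(0,1/L]$ and every vector $\hat g$,
\[
\Delta\big(x,\Pi_\cA(a+\eta\hat g)\big)\le(1-\gamma_a\eta)\Delta(x,a)+\frac\eta2|\hat g-\nabla_a\bar r(x,a)|^2 .
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:model}]
The exploration trials contribute at most $\Delta_0(n_0+1+\sqrt{dT})$. A trial $t\in\cT$ contributes $e_t=\sE\int\Delta(x,\psi_t(x))\mu(\d x)$. At such a trial the estimator uses a deterministic number $n\ge n_0+\sqrt{dt}$ of observations. The two lemmas and \eqref{eq:stable} give
\[
e_t\le(1-\gamma_a\eta)e_{t-1}+\frac{3\eta\Lambda^2(2d+|\theta^\star|^2)}{2\sqrt{dt}},\qquad t\in\cT .
\]
For $t\notin\cT$ we have $e_t=e_{t-1}$, and $e_0\le\Delta_0$. Summing and using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we obtain
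\[
\gamma_a\eta\sum_{t\in\cT,\ t\le T}e_t\le\Delta_0+3\eta\Lambda^2(2d+|\theta^\star|^2)\sqrt{T/d}.
\]
Adding the two contributions proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{sec:pf_oracle}
Here and in Sections \ref{sec:pf_update} and \ref{sec:pf_audit}, (H.\ref{H:secant}) is in force. The letter $C$ denotes constants that depend only on $p,\gamma,L,\delta,\sigma$ and $\diam(\cA)$. In particular, they do not depend on $K$.

Consider one stage, and condition on the past and on the choice of $\psi$. Then $\phi$ and the spaces $U_j$ are fixed, and $\dim U_j\le C4^j$. The features in the stage are independent with law $\mu$, since its trials occur at deterministic times. Write
\[
s=\|\phi^\star-\phi\|^2,\qquad\app(U)=\inf_{w\in U^p}\|\phi^\star-w\|^2 .
\]
The first lemma shows that a gradient step is a contraction, up to approximation error and noise.

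\begin{Lemma}\label{lem:update}
Let $\phi\in U^p$ and $\dim U\le D$. For a batch of size $n$ and constant intensity $\eps$, the policy $\phi^+=\Pi_{\cA_0}(\phi+\gamma L^{-2}\hat g_U)$ satisfies
\[
\sE\|\phi^\star-\phi^+\|^2\le\Big(1-\frac\alpha2\Big)s+2\app(U)+C\Big(\eps+\frac D{n\eps}\Big).
\]
\end{Lemma}

The second shows that the selected scale is neither too large nor too small.

\begin{Lemma}\label{lem:audit}
There is $K_0\ge2$, depending on the same quantities as $C$, such that the following hold for $K\ge K_0$.
\begin{enumerate}[(1)]
\item We have $\eps_0\sE[2^{J_2}]\le C(s/K+\eps_0)$, and the expected regret of the stage is at most $Cn(s+\eps_0)$.
\item For every scale $j$, $\ s\,\sP(J_2<j)\le C\big(s/K+\app(U_j)+K^32^j\chi_j\eps_0\big)$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Fix $j,v,\kappa$ and put $A=\|\phi^\star-\kappa\psi-v\|^2$. Suppose first that $j=0$ or that $j$ is a scale. We always have $\app(U_{J_2})\le s$, because $\phi\in U_{J_2}^p$. For $i\ge j$ we have $\app(U_i)\le A$, because $\kappa\psi+v\in U_i^p$. Hence
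\[
\sE[\app(U_{J_2})]\le A+s\,\sP(J_2<j).
\]
In the update batch, $\eps=2^{J_2}\eps_0$ and $\dim(U_{J_2})/(n\eps)\le C2^{J_2}\eps_0$. Apply Lemma \ref{lem:update} conditionally on the first two batches, and then Lemma \ref{lem:audit}:
\[
\sE\|\phi^\star-\phi^+\|^2\le\Big(1-\frac\alpha2+\frac CK\Big)s+C\big(A+K^32^j\chi_j\eps_0\big).
\]
Now fix $K\ge K_0$ with $C/K\le\alpha/4$, and absorb it into the constants. This gives
\begin{equation}\label{eq:drift}
\sE\|\phi^\star-\phi^+\|^2\le\Big(1-\frac\alpha4\Big)s+C\big(A+2^j\chi_jn^{-1/2}\big).
\end{equation}
For the remaining $j$ we have $2^jn^{-1/2}>1$, and \eqref{eq:drift} holds because $\cA$ is bounded.

Let $s_k$ and $A_k$ be the unconditional expectations of $s$ and $A$ in stage $k$. Let $w_k=(1+\alpha/8)^k$, so that $w_k\le n_k\le2w_k$. Since $(1+\alpha/8)(1-\alpha/4)\le1-\alpha/8$, inequality \eqref{eq:drift} gives
\[
w_{k+1}s_{k+1}\le\Big(1-\frac\alpha8\Big)w_ks_k+C\big(w_kA_k+2^j\chi_j\sqrt{w_k}\big).
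\]
Let $\bar k$ be the number of stages begun by time $T$. Then $w_{\bar k}\le2T$, so $\sum_{k\le\bar k}\sqrt{w_k}\le C\sqrt T$. We bound $w_1s_1$ and $w_2s_2$ by $C$ and sum the recursion over $2\le k<\bar k$:
\[
\sum_{k\le\bar k}w_ks_k\le C\Big(2^j\chi_j\sqrt T+\sum_{2\le k<\bar k}w_kA_k\Big).
\]
By the choice of $\psi$, the number $3n_{k-1}A_k$ is the sum of $\sE\|\phi^\star-\kappa\psi_t-v\|^2$ over stage $k-1$. As $w_k\le3n_{k-1}$, the last sum above is at most the sum in \eqref{eq:oracle}.

By Lemma \ref{lem:audit}(1), the first $\bar k$ stages have total regret at most $C\sum_{k\le\bar k}(w_ks_k+\sqrt{w_k})$. The exploration trials add at most $C(n_0+\sqrt{dT})$, by \eqref{eq:quad}. This proves \eqref{eq:oracle}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}}\label{sec:pf_rates}
For (1), take $j=0$, $v=0$ and $\kappa=1$. By \eqref{eq:quad}, the sum in \eqref{eq:oracle} is at most $2/\gamma$ times the regret of Algorithm \ref{alg:model}. Proposition \ref{prop:geometry}(1) allows us to bound the latter by Theorem \ref{thm:model}.

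For (2), we use Jackson's theorem \cite[Section 5.3]{Ti}: each $f\in C^\beta([0,1]^m)$ is uniformly within $C_{\beta,m}\|f\|_{C^\beta}N^{-\beta}$ of a polynomial of degree less than $N$ in each variable. Suppose $j\ge1$ and $N_j>\beta$. On each cube of $\cP_j$, subtract from $\phi^\star$ its Taylor polynomial of order $\lceil\beta\rceil-1$ at the centre, and rescale to the unit cube. The result has $C^\beta$ norm at most $C'BN_j^{-\beta}$. Jackson's theorem with $N=N_j$ then gives $v\in V_j^p$ with
\begin{equation}\label{eq:approx}
\sup_x|\phi^\star(x)-v(x)|\le C'B\,2^{-2j\beta/m}.
\end{equation}
For the finitely many other $j$, this holds with $v=0$ after enlarging $C'$. With $\kappa=0$, the last two terms of \eqref{eq:oracle} are at most $2^j\sqrt T+C'TB^22^{-4j\beta/m}$. The smallest $j\ge0$ with $2^j\ge(B^2\sqrt T)^{m/(4\beta+m)}$ gives the stated bound.

Lipschitz functions are dense in $L^2(\mu)$, and \eqref{eq:approx} applies to each of them. So $\bigcup_jV_j^p$ is dense. Since \eqref{eq:oracle} gives $\limsup_TR_T/T\le C\|\phi^\star-v\|^2$ for every $v$ in this union, $R_T=o(T)$.

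For (3), take $\kappa=0$ and the smallest $j\ge1$ with $4^j\ge D$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf_lower}
Let $E_1,\dots,E_D$ be disjoint sets. Let $\varphi_i:\cX\to[0,1]$ vanish outside $E_i$ and satisfy $\mu(\varphi_i=1)\ge c_0/D$. For $0<\varrho\le\frac18$ and $\omega\in\{0,1\}^D$, take $\zeta=\varrho\sum_i\omega_i\varphi_i$. We claim that every algorithm satisfies
\begin{equation}\label{eq:cube}
\max_\omega R_T\ge\tfrac1{64}\min\{D\varrho^{-2},\,c_0\varrho^2T\}.
\end{equation}

Let $R^i(\omega)$ be the expected regret from the trials with $x_t\in E_i$. Let $\omega$ and $\omega'$ differ only in that $\omega_i=0$ and $\omega'_i=1$. Under $\omega$, the gap on $E_i$ is $(a-1)^2/2$. The Kullback--Leibler divergence between Bernoulli laws with means $q,q'\in[\frac14,\frac34]$ is at most $\frac{16}3(q-q')^2$. By the chain rule, the laws of the first $T$ trials satisfy
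\[
\mathrm{KL}(\sP_\omega\,\|\,\sP_{\omega'})\le\tfrac{32}3\varrho^2R^i(\omega).
\]

Suppose $R^i(\omega)\le\varrho^{-2}/32$. By Pinsker's inequality, the two laws are within $\frac12$ in total variation. Since $x_t$ is independent of the past, the conditional probabilities of $\{a_t>1+\varrho/2\}$ given $\varphi_i(x_t)=1$ differ by at most $\frac12$. On this event the gap under $\omega$ is at least $\varrho^2/8$. Off it, the gap under $\omega'$ is at least $3\varrho^2/32$, because the optimal price is at least $1+\varrho$. Thus, in all cases,
\[
R^i(\omega)+R^i(\omega')\ge\min\Big\{\frac1{32\varrho^2},\frac{3c_0\varrho^2T}{64D}\Big\}.
\]
Averaging over $\omega$ and summing over $i$ proves \eqref{eq:cube}.

For (1), split $\cX$ into $D=d$ sets of equal measure and let $\varphi_i=\one_{E_i}$, so $c_0=1$. Taking $\varrho^2=\sqrt{d/T}/64$ gives the bound. It remains to specify the model. Let $\pi_\theta$ be given by \eqref{eq:hard} with $\zeta=\Pi_{[0,1/8]}(\theta_i)$ on $E_i$. For $x\in E_i$, let $\ell=\frac12(y-1+a/2-(a-1)\theta_i)^2$ and $H=\nabla^2_\theta\ell$. Let $\Exp$ always quote $a=\frac32$. The gradient of $\ell$ at $\theta^\star=\varrho\omega$ is centred, with covariance at most $H/4$. Moreover $\bar H=I_d/(4d)$, and the left side of \eqref{eq:stable} is at most $4|\theta-\theta^\star|^2/d$. So the model is correct with the stated constants.

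For (2), let $N=\lceil T^{1/(4\beta+m)}\rceil$ and split $\cX$ into $D=N^m$ cubes. Let the $\varphi_i$ be rescaled copies of a smooth bump supported in $(0,1)^m$ and equal to $1$ on $[\frac14,\frac34]^m$, so $c_0=2^{-m}$. Take $\varrho=c_1N^{-\beta}$. Then $\|\zeta\|_{C^\beta}\le C_{\beta,m}c_1$. Multiplication is continuous on $C^\beta$ and $\phi^\star=1+\sum_{k\ge1}2^{k-1}\zeta^k$, so $\|\phi^\star\|_{C^\beta}\le2$ if $c_1$ is small enough in terms of $\beta$ and $m$. Both terms in \eqref{eq:cube} are of order $T^{(2\beta+m)/(4\beta+m)}$. \qed

\section{Proofs of technical results}

\subsection{Proof of Proposition \ref{prop:geometry}}\label{sec:pf_geometry}
Fix $x$ and write $f=\bar r(x,\cdot)$ and $a^\star=\phi^\star(x)$.

For (1), integrating \eqref{eq:secant} along the segment from $a^\star$ to $a$ gives $f(a^\star)-f(a)\ge\frac\gamma2|a-a^\star|^2$. So $a^\star$ is an interior maximizer and $\nabla f(a^\star)=0$. The rest of \eqref{eq:quad} follows from the Lipschitz property. The choice $a'=a+\frac\gamma L(a^\star-a)$ shows that the right side of \eqref{eq:PL} is at least $\frac{\gamma^2}2|a-a^\star|^2\ge\frac{\gamma^2}L\Delta(x,a)$.

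For (2), inequality \eqref{eq:PL} gives $(f')^2\ge2\gamma_a\Delta>0$ away from $a^\star$. Hence $f'(a)$ has the sign of $a^\star-a$, and $|\partial_a\sqrt\Delta|\ge\sqrt{\gamma_a/2}$. Integrating yields $\sqrt\Delta\ge\sqrt{\gamma_a/2}\,|a-a^\star|$. Therefore $|f'(a)|\ge\gamma_a|a-a^\star|$. \qed

\subsection{Proofs of Lemmas \ref{lem:erm} and \ref{lem:step}}\label{sec:pf_basic}

\begin{proof}[Proof of Lemma \ref{lem:erm}]
The exploration observations are independent and identically distributed. Let $M=I_d+\sum_{i\le n}H(x^i,a^i)$, and let $F$ be the function minimized by $\hat\theta_n$. From $\nabla^2F\succeq M$ and $\nabla F(\hat\theta_n)=0$ we get $|\hat\theta_n-\theta^\star|_M\le|\nabla F(\theta^\star)|_{M^{-1}}$. Given all the pairs $(x^i,a^i)$, the vector $\nabla F(\theta^\star)$ has mean $\theta^\star$ and covariance at most $2M$. Thus
\[
\sE\big[|\hat\theta_n-\theta^\star|_M^2\,\big|\,(x^i,a^i)_{i\le n}\big]\le2d+|\theta^\star|^2 .
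\]

We use the matrix Chernoff bound \cite[Theorem 1.1]{Tr}: if $X_1,\dots,X_n$ are independent, $0\preceq X_i\preceq\varkappa I_d$ and $\sE X_i=I_d$, then $\sum_iX_i\succeq\frac n2I_d$ except with probability $de^{-n/(8\varkappa)}$. With $X_i=\bar H^{-1/2}H(x^i,a^i)\bar H^{-1/2}$, it shows that $\bar H\preceq\frac2nM$ except with this probability. We always have $\bar H\preceq C_HM$. Hence
\[
\sE|\hat\theta_n-\theta^\star|_{\bar H}^2\le(2d+|\theta^\star|^2)\Big(\frac2n+C_Hd\,e^{-n/(8\varkappa)}\Big).
\]
For $n\ge n_0$, the number $e^{-n/(16\varkappa)}$ is at most $6\varkappa/n$ and at most $1/(6\varkappa C_Hd)$. So $C_Hd\,e^{-n/(8\varkappa)}\le1/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $g=\nabla_a\bar r(x,a)$ and $q(u)=\langle g,u\rangle-|u|^2/(2\eta)$. The step $u^+=\Pi_\cA(a+\eta\hat g)-a$ increases the reward by at least $q(u^+)$, since $\eta\le1/L$. It maximizes the strongly concave function $q+\langle\hat g-g,\cdot\rangle$ over $\cA-a$. So for every $u\in\cA-a$,
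\[
q(u^+)\ge q(u)+\langle\hat g-g,u-u^+\rangle+\frac{|u-u^+|^2}{2\eta}\ge q(u)-\frac\eta2|\hat g-g|^2 .
\]
Take $u=\eta L(a'-a)$ with $a'\in\cA$. Then $q(u)=\eta L(\langle g,a'-a\rangle-\frac L2|a'-a|^2)$. By \eqref{eq:PL}, its supremum over $a'$ is at least $\gamma_a\eta\Delta(x,a)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:update}}\label{sec:pf_update}
We first record some facts about a batch of general intensity. Put $h=\phi^\star-\phi$ and $g(x)=\nabla_a\bar r(x,\phi(x))$. By \eqref{eq:secant} and \eqref{eq:quad}, at every $x$,
\begin{equation}\label{eq:pointwise}
\langle g,h\rangle\ge\gamma|h|^2,\qquad|g|\le L|h|\le C,\qquad|h-\gamma L^{-2}g|^2\le(1-\alpha)|h|^2 .
\end{equation}
Identify a function with its values at the features of the batch. Write $\langle f,f'\rangle_n=\frac1n\sum_t\langle f_t,f'_t\rangle$, with norm $\|\cdot\|_n$, and let matrices act on each of the $p$ coordinates separately. If $\phi\in U^p$, then $\|h-Ph\|_n\le\|\phi^\star-w\|_n$ for all $w\in U^p$. Therefore
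\begin{equation}\label{eq:residual}
\sE\|h-Ph\|_n^2\le\app(U).
\end{equation}

Condition on the features and the intensity, and write $G_t=\tilde g_t+Z_t$, where $\tilde g_t$ is the conditional mean. Since $\sE u_t=0$ and $\sE u_tu_t^\top=I_p/p$, Taylor's formula gives
\begin{equation}\label{eq:bias}
|\tilde g_t-g(x_t)|^2\le C\eps(x_t),\qquad|\tilde g_t|\le C .
\end{equation}
The $Z_t$ are conditionally independent and centred. By (H.\ref{H:secant}), each coordinate of $Z_t$ has sub-Gaussian norm at most $C/\sqrt{\eps(x_t)}$.

Let $P^\circ$ be $P$ with its diagonal set to zero. As $P$ is an orthogonal projection of rank at most $D$, we have $0\le P_{tt}\le1$ and $\sum_tP_{tt}=\|P\|_F^2\le D$, where $\|\cdot\|_F$ is the Frobenius norm. It follows that
\begin{equation}\label{eq:diag}
\begin{gathered}
\|P^\circ\|_{\mathrm{op}}\le1,\qquad\|P^\circ\|_F^2\le D,\\
\|P^\circ\tilde g-P\tilde g\|_n^2\le\frac{CD}n,\qquad\big|\langle\tilde g,P^\circ\tilde g\rangle_n-\|P\tilde g\|_n^2\big|\le\frac{CD}n .
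\end{gathered}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:update}]
Add an independent fictitious trial with index $0$, and let $P$ refer to all $n+1$ trials. Then $\hat g_U(x_0)=(P^\circ G)_0$. The map $\Pi_{\cA_0}$ is nonexpansive and fixes $\phi^\star(x_0)$, and the $n+1$ trials are exchangeable. Hence
\[
\sE\|\phi^\star-\phi^+\|^2\le\sE\big|h(x_0)-\gamma L^{-2}(P^\circ G)_0\big|^2=\sE\|h-\gamma L^{-2}P^\circ G\|_{n+1}^2 .
\]
By orthogonality, \eqref{eq:pointwise} and \eqref{eq:residual},
\[
\sE\|h-\gamma L^{-2}Pg\|_{n+1}^2=\sE\|P(h-\gamma L^{-2}g)\|_{n+1}^2+\sE\|h-Ph\|_{n+1}^2\le(1-\alpha)s+\app(U).
\]
Next, $P^\circ G-Pg=P^\circ Z+(P^\circ-P)\tilde g+P(\tilde g-g)$. By \eqref{eq:bias} and \eqref{eq:diag}, the three terms have expected squared norms at most $CD/(n\eps)$, $CD/n$ and $C\eps$. To conclude, use $\|f+f'\|_{n+1}^2\le(1+\frac\alpha2)\|f\|_{n+1}^2+(1+\frac2\alpha)\|f'\|_{n+1}^2$ and $(1+\frac\alpha2)(1-\alpha)\le1-\frac\alpha2$.
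\end{proof}

\subsection{Proof of Lemma \ref{lem:audit}}\label{sec:pf_audit}
We keep the notation of Section \ref{sec:pf_update}. For a batch, put $Y(U)=\|Pg\|_n^2$ and $\bar\eps=\frac1n\sum_t\eps(x_t)$. Let $\sP'$ denote probability given the features, the intensity and all choices made before the batch.

\begin{Lemma}\label{lem:test}
Suppose $\dim U\le D$, and that the elements of $U$ vanish wherever $\eps<\underline\eps$. For $z\ge1$, let
\[
\Gamma(z)=\bar\eps+\frac Dn+\frac{\sqrt{Dz}+z}{n\underline\eps}.
\]
\begin{enumerate}[(1)]
\item With $\sP'$-probability at least $1-4pe^{-z}$,
\begin{equation}\label{eq:test}
\tfrac14Y(U)-C\Gamma(z)\le Q(U)\le3Y(U)+C\Gamma(z).
\end{equation}
\item For $\tau>0$, $\ Y(U)\,\sP'(Q(U)\le\tau)\le4\tau+C\Gamma(1)$.
\item If $U$ is nonrandom and $\phi\in U^p$, then $s\,\sP(F)\le C(\sE[Y(U)\one_F]+\app(U)+1/n)$ for every event $F$.
\end{enumerate}
\end{Lemma}

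\begin{proof}
(1) Let $X\in\sR^n$ have independent centred entries of sub-Gaussian norm at most $\varsigma$. Let $b$ be a vector and $M$ a matrix with zero diagonal. By Hoeffding's inequality and the Hanson--Wright inequality \cite[Theorem 1.1]{RV}, each of the bounds
\[
|b^\top X|\le C\varsigma|b|\sqrt z,\qquad|X^\top MX|\le C\varsigma^2\big(\|M\|_F\sqrt z+\|M\|_{\mathrm{op}}z\big)
\]
holds with probability at least $1-2e^{-z}$. Now expand
\[
Q(U)=\langle\tilde g,P^\circ\tilde g\rangle_n+2\langle P^\circ\tilde g,Z\rangle_n+\langle Z,P^\circ Z\rangle_n .
\]
The rows and columns of $P$ with $\eps(x_t)<\underline\eps$ vanish. So we may apply the two bounds to each of the $p$ coordinates, with $\varsigma^2=C/\underline\eps$. By \eqref{eq:diag}, with the stated probability,
\begin{align*}
2|\langle P^\circ\tilde g,Z\rangle_n|&\le\frac14\|P^\circ\tilde g\|_n^2+\frac{Cz}{n\underline\eps}\le\frac12\|P\tilde g\|_n^2+C\Gamma(z),\\
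|\langle Z,P^\circ Z\rangle_n|&\le C\Gamma(z).
\end{align*}
Then $\big|Q(U)-\|P\tilde g\|_n^2\big|\le\frac12\|P\tilde g\|_n^2+C\Gamma(z)$. Finally, \eqref{eq:bias} gives $\frac12Y(U)-C\bar\eps\le\|P\tilde g\|_n^2\le2Y(U)+C\bar\eps$, and \eqref{eq:test} follows.

(2) Since $\Gamma(z)\le z\Gamma(1)$, part (1) shows that $W=(\frac14Y(U)-Q(U))_+$ has $\sP'$-mean at most $C\Gamma(1)$. On $\{Q(U)\le\tau\}$ we have $Y(U)\le4\tau+4W$. Take the expectation over this event.

(3) By \eqref{eq:pointwise},
\[
\gamma\|h\|_n^2\le\langle Pg,h\rangle_n+\langle g,h-Ph\rangle_n\le\big(\sqrt{Y(U)}+L\|h-Ph\|_n\big)\|h\|_n .
\]
Thus $\|h\|_n^2\le C(Y(U)+\|h-Ph\|_n^2)$. Since $h$ is bounded, $\|h\|_n^2$ has mean $s$ and variance at most $Cs/n$. Chebyshev's inequality gives $s\,\sP(\|h\|_n^2<s/2)\le C/n$. Hence $s\,\sP(F)\le C/n+2\sE[\|h\|_n^2\one_F]$, and \eqref{eq:residual} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:audit}]
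We use repeatedly that $1/(n\eps_0)=\eps_0$, that $1/n\le2^{-j}\eps_0$ for every scale $j$, and that $Y(U)\le\|g\|_n^2$, where $\sE\|g\|_n^2\le L^2s$.

\emph{Step 1: the error terms in the screening batch.} For a global sieve, $\bar\eps=\eps_0$. For a local sieve, each $x$ lies in $S_j$ with probability $\lambda_j2^{-j}\le2\cdot2^{-j/3}$. In both cases
\begin{equation}\label{eq:cost}
\sE\bar\eps\le\eps_0\Big(1+2\sum_{j\ge1}2^{-j/3}2^{j/4}\Big)\le C\eps_0 .
\end{equation}
Let $z_j=3\ln(j+3)$ for a global sieve and $z_j=2j$ for a local one. For each scale $j$ and $S\in\cS_j$, Lemma \ref{lem:test} applies to $\one_SU_j$ with the following parameters:
\[
\begin{array}{l|ccc}
&D&\underline\eps&\lambda_j\\\hline
\text{global, }S=\cX&C4^j&\eps_0&2^j\sqrt{\ln(j+3)}\\
\text{local, }S\in\cP_j&C2^j&\eps_0&\lceil2^{2j/3}\rceil\\
\text{local, }S=S_j&C2^{5j/3}&2^{j/4}\eps_0&\lceil2^{2j/3}\rceil
\end{array}
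\]
In each row $D/n\le C\lambda_j\eps_0$. The last term of $\Gamma(z_j)$ is at most $C\eps_0$ times $2^j\sqrt{\ln(j+3)}$, $2^{j/2}\sqrt j$ and $2^{7j/12}\sqrt j$, respectively. So in each row
\begin{equation}\label{eq:gamma1}
\Gamma(1)\le\Gamma(z_j)\le\bar\eps+C\lambda_j\eps_0 .
\end{equation}

\emph{Step 2: $J_1$ is not too large.} Let $B_j$ be the event that \eqref{eq:test}, with $z=z_j$, fails for some $S\in\cS_j$. A union bound gives $\sP(B_j)\le Cj^{-3}$. On $\{J_1=j\}\setminus B_j$,
\[
K\lambda_j\eps_0<3\|g\|_n^2+C\bar\eps+C\lambda_j\eps_0 .
\]
For $K_0$ large, the last term can be absorbed on the left. Since $j\le\lambda_j$, we get $j\eps_0\le C(\|g\|_n^2+\bar\eps)/K$ on this event. With \eqref{eq:cost},
\begin{equation}\label{eq:J1}
\eps_0\sE[1+J_1]\le\eps_0+\frac{C(s+\eps_0)}K+\eps_0\sum_jj\,\sP(B_j)\le C\Big(\frac sK+\eps_0\Big).
\end{equation}

\emph{Step 3: $J_2$ is not too large.} Condition on the screening batch. For a scale $j\le J_1$, the confirmation batch has intensity at least $j\eps_0$. So Lemma \ref{lem:test} applies to $U_j$ with
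\begin{equation}\label{eq:gamma2}
\Gamma(1)\le\Gamma(2j)\le(1+J_1)\eps_0+C2^j\eps_0 .
\end{equation}
Argue as in Step 2, with $z=2j$. Outside an event of probability $4pe^{-2j}$, the equality $J_2=j$ implies $2^j\eps_0\le C(\|g\|_n^2+(1+J_1)\eps_0)/K$. By \eqref{eq:J1},
\[
\eps_0\sE[2^{J_2}]\le\eps_0+\frac{C(s+\eps_0\sE[1+J_1])}K+4p\,\eps_0\sum_{j\ge1}2^je^{-2j}\le C\Big(\frac sK+\eps_0\Big).
\]
By \eqref{eq:quad}, a trial in any batch has regret at most $L(|h(x_t)|^2+\delta^2\eps(x_t))$. The last display, \eqref{eq:cost} and \eqref{eq:J1} bound the three mean intensities. This proves part (1).

\emph{Step 4: screening rarely misses a large gradient.} Fix a scale $j$. In the screening batch, write $Y_S=Y(\one_SU_j)$ and $Y=Y(U_j)$. Put $\tau=K\lambda_j\eps_0$ and $\bar Y=K^32^j\chi_j\eps_0$. Let $F$ be the event that $Y_S\ge K\tau$ for some $S\in\cS_j$. We claim that
\begin{equation}\label{eq:hit}
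\sP(\{Y>\bar Y\}\setminus F)\le4/K .
\end{equation}
For a global sieve this event is empty.

For a local sieve, condition on the features, which are independent of $S_j$. Distinct cells give orthogonal subspaces of $\sR^n$. So $Y=\sum_{E\in\cP_j}Y_E$, and $Y_{S_j}$ is the sum of $Y_E$ over the sampled cells. Suppose that $Y>\bar Y$ and that $Y_E<K\tau$ for every cell; otherwise there is nothing to prove. The conditional mean of $Y_{S_j}$ is $M=\lambda_j2^{-j}Y>K^2\tau$. The sampling indicators have nonpositive covariances, so the conditional variance is at most
\[
\lambda_j2^{-j}\sum_EY_E^2\le K\tau M\le M^2/K .
\]
By Chebyshev's inequality, $Y_{S_j}\ge M/2\ge K\tau$ except with probability $4/K$. This proves \eqref{eq:hit}.

The event $F$ is determined by the features and the sampled cells. On $F$, choose $S\in\cS_j$ with $Y_S\ge K\tau$. If $J_1<j$, then $Q(\one_SU_j)\le\tau$. By Lemma \ref{lem:test}(2), \eqref{eq:gamma1} and \eqref{eq:cost},
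\[
\sP(F\cap\{J_1<j\})\le\frac{4\tau+C(\sE\bar\eps+\lambda_j\eps_0)}{K\tau}\le\frac CK .
\]
Thus $\sP(J_1<j)\le\sP(Y\le\bar Y)+C/K$. Lemma \ref{lem:test}(3), applied to the event $\{Y\le\bar Y\}$, gives
\begin{equation}\label{eq:miss}
s\,\sP(J_1<j)\le C\big(s/K+\app(U_j)+K^32^j\chi_j\eps_0\big).
\end{equation}

\emph{Step 5: confirmation rarely misses it.} Let $F'=\{J_2<j\le J_1\}$, and let $Q$ and $Y$ now refer to the confirmation batch. On $F'$ we have $Q(U_j)\le K2^j\eps_0$. By Lemma \ref{lem:test}(2), \eqref{eq:gamma2} and \eqref{eq:J1},
\[
\sE[Y(U_j)\one_{F'}]\le C\big(K2^j\eps_0+\eps_0\sE[1+J_1]\big)\le C\big(K2^j\eps_0+s/K\big).
\]
Lemma \ref{lem:test}(3) gives $s\,\sP(F')\le C(s/K+\app(U_j)+K2^j\eps_0)$. Adding \eqref{eq:miss} proves part (2).
\end{proof}

\end{document}
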